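# Value Inference for Online Decision Making under a Storage Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online decision making algorithm that keeps $O(p^2)$ numbers, where $p$ is the number of features, can report a confidence interval for the optimal value without revisiting past data. We show that this budget has a statistical price when $p$ grows with the horizon $T$, and we determine the price up to logarithmic factors. For linear rewards, unknown sub-Gaussian features and margin exponent $\tau\in(0,1]$, limiting storage to $M\gtrsim p\log T$ bits adds $(p/T)^{(1+\tau)/2}\min\{1,p/\sqrt M\}$ to the minimax error. Quadratic storage therefore cannot improve on an inverse probability weighted estimator that uses linear storage. For $\tau=1$, root-$T$ inference with quadratic storage stops at $p\approx T^{1/2}$. It remains possible up to $p\approx T^{3/5}$, but takes about $p^4/T$ bits. The proof rests on a new streaming lower bound: detecting an oscillation of amplitude $a$ along a hidden direction takes about $p^2/a^2$ bits.

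## 1 Introduction

A service that personalizes its decisions usually wants to know how much the best decision rule would earn. When users arrive in a long stream, it also wants to avoid keeping their records. Chen, Lu and Song (2021) showed that both goals can be met in a parametric contextual bandit. Their algorithm learns by stochastic gradient descent (SGD) and evaluates the learned rule by inverse probability weighting (IPW). Under a margin condition it gives normal confidence intervals for the parameters and the optimal value with $O(p^2)$ storage, in place of the $O(Tp)$ needed for the history. Their theory keeps $p$ fixed. Storage matters most when $p$ is large, so we ask how far value inference can then be taken within this budget, or any other.

Inference on the optimal value has also been developed by Luedtke and van der Laan (2016) and, for sparse bandits, by Duan et al. (2024). These methods need a learned rule whose value is within about $T^{-1/2}$ of the optimum. In a dense linear model with margin exponent $\tau$, this calls for $p\ll T^{\tau/(1+\tau)}$. The smoothing method of Whitehouse et al. (2025) likewise needs an accurate reward model. On the other hand, the value can be easier to estimate than the rule. Kong, Valiant and Brunskill (2020) proved this for Gaussian features, and Lee et al. (2023) for features with known moments. These works leave open whether such gains are available to an online algorithm that does not know the feature distribution.

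Lower bounds on storage come from a different literature. Raz (2016), Garg, Raz and Tal (2018) and Sharan, Sidford and Valiant (2019) proved bounds of order $p^2$ bits for several learning problems. Bounds of that order do not constrain an algorithm with $O(p^2)$ numbers. Garg et al. (2021) obtained $p^2/a$ bits for learning parities from labels of bias $a$, even with exponentially long streams, and conjectured $p^2/a^2$. The recent preprint arXiv:2612.50783 also studies memory for one-pass learning with noisy labels, and we make no priority claim for parity. We need a bound for a testing problem with continuous features, and only the dependence $a^{-2}$ can match our upper bound.

Our main contributions are 1) a streaming lower bound with this dependence, and 2) the minimax error of value estimation as a function of storage, up to logarithmic factors. The lower bound covers every way of choosing actions. The matching algorithm is $\varepsilon$-greedy after a burn-in, and it adds an estimate of the learned rule's regret to the IPW estimator. Together they show that $T^{\tau/(1+\tau)}$ is the limit for every algorithm with the storage of Chen, Lu and Song, although it is not the statistical limit.

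Section 2 describes the setting and the algorithm. Section 3 states the streaming lower bound and Section 4 the results on value inference. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 The Setting and the Algorithm

### 2.1 Online decision making with $M$ bits

At step $t=1,\dots,T$, a feature $X_t\in\mathbb R^p$ is drawn independently from an unknown law $P$. An action $A_t\in\{0,1\}$ is chosen, and the reward
$$Y_t=X_t^\top\beta_{A_t}+E_t$$
is observed. Given $(X_t,A_t)$ and the past, $E_t$ has mean zero and a law that depends only on $(X_t,A_t)$. Let $\theta=\beta_1-\beta_0$. The value of a rule $d$ is $V(d)=\mathbb E X^\top\beta_{d(X)}$, and the optimal value is
$$V=\mathbb E X^\top\beta_0+\mathbb E(X^\top\theta)_+ .$$

An *$M$-bit algorithm* carries a state $S_t\in\{0,1\}^M$ between steps. It chooses $A_t$ from $(S_{t-1},X_t)$, and then $S_t$ from $(S_{t-1},X_t,A_t,Y_t)$. Both choices may be randomized, depend on $t$ and involve unlimited computation. The output is a function of $S_T$. We count bits because one exact real number could encode the whole history. Storing $O(p^2)$ numbers corresponds to $M=O(p^2\log T)$.

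Throughout, $L=\log T$ and $r=\sqrt{p/T}$. We fix $\tau\in(0,1]$, $\gamma_0\in(0,1/2)$ and a sufficiently large constant $K$, and suppose that $T^{\gamma_0}\le p\le T^{1-\gamma_0}$. A law is *$K$-sub-Gaussian* if $\mathbb E\exp\{(v^\top X)^2/K^2\}\le2$ for all unit vectors $v$.

**Assumption 1.** $P$ is $K$-sub-Gaussian, $\mathbb EXX^\top\succeq I/K$, and $\|\beta_0\|,\|\beta_1\|\le K$. Also $\mathbb E(E^2\mid X,A)\ge1/K$ and $\mathbb E(E^4\mid X,A)\le K$.

**Assumption 2.** $P(|X^\top\theta|\le t)\le Kt^\tau$ for all $t>0$.

Assumption 2 is the margin condition of Chen, Lu and Song with exact ties excluded. Our lower bound therefore holds under their version too. Let $\mathcal M$ be the class of models satisfying both assumptions.

### 2.2 IPW with a regret correction

The IPW estimator for a learned rule $\tilde d(x)=I\{x^\top\tilde\theta>0\}$ is centered at $V(\tilde d)$. It misses $V$ by the regret
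$$\Delta=\mathbb E\{(X^\top\theta)_+-\tilde d(X)X^\top\theta\},$$
which can be of order $r^{1+\tau}$. Estimating $\Delta$ requires removing the noise in $\tilde\theta$ and learning $P$ near the decision boundary. Set
$$T_0=\lfloor T/L\rfloor,\qquad k=\lfloor\min(p,T/p)/L^3\rfloor,\qquad t_0=rL^3,$$
$$\rho=L^5(\sqrt p/T+r^4)^{1/2},\qquad n_0=\lfloor\min\{T/2,\;M/(pL^2t_0^\tau)\}\rfloor .$$

**Algorithm 1** (with a fixed exploration rate $\varepsilon\in(0,1]$).

1. For $T_0$ steps, choose actions by a fair coin. Run SGD on the quadratic loss from zero, with learning rate $\alpha=8KL/T_0$. This gives $\tilde\theta$ and $\tilde d$.
2. If $M\ge p^2L^2$, use a fair coin for $T_0$ more steps, split into $4k$ blocks of length $b=\lfloor T_0/(4k)\rfloor$. Fit $(\beta_0,\beta_1)$ by least squares in each block, and retain the block if its Gram matrix is at least $bI/(4K)$. Draw $N\sim\mathrm{Poisson}(k)$. Store the first $N$ retained estimates of $\theta$, each minus $\tilde\theta$, as $h_1,\dots,h_N$.
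3. For the remaining steps, follow $\tilde d$ with probability $1-\varepsilon/2$. Keep the running mean $\hat V_{\rm IPW}$ and variance $\hat\sigma^2$ of $I\{A_t=\tilde d(X_t)\}Y_t/(1-\varepsilon/2)$.
4. If $M\ge p^2L^2$, store those of the first $n_0$ features of step 3 that lie in the slab $\mathcal S=\{x:|x^\top\tilde\theta|\le2t_0\}$.
5. Output $\hat V=\hat V_{\rm IPW}+\hat\Delta$. Here $\hat\Delta=0$ if $M<p^2L^2$, and otherwise $\hat\Delta$ is given by (2.2).

Let $\mathcal H$ consist of the intersections of $\mathcal S$ with two halfspaces. The stored features determine, on $\mathcal H$, the empirical measure $\hat P$ of all $n_0$ features. Choose a $2K$-sub-Gaussian law $P'$, supported on the finite grid used to store features, such that
$$\sup_{H\in\mathcal H}\bigl|P'(H)^{1/2}-\hat P(H)^{1/2}\bigr|\le u:=L\sqrt{p/n_0}.\tag{2.1}$$
Let $\mathsf K$ be an even probability density whose Fourier transform is smooth and supported in $[-1,1]$. Let $\phi$ be the convolution of $t\mapsto t_+$ with $\rho^{-1}\mathsf K(\cdot/\rho)$. Writing $e_l$ for the $l$th elementary symmetric polynomial, define
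$$\psi(x)=\sum_{l=0}^N\phi^{(l)}(x^\top\tilde\theta)\,e_l\Bigl(\frac{x^\top h_1}{k},\dots,\frac{x^\top h_N}{k}\Bigr),$$
$$\hat\Delta=\int\Bigl\{\psi(x)-\tilde d(x)\,x^\top\Bigl(\tilde\theta+\frac1k\sum_{i\le N}h_i\Bigr)\Bigr\}\,dP'(x).\tag{2.2}$$
If too few blocks are retained, the storage overflows or no $P'$ exists, set $\hat\Delta=0$.

Smoothing a kink and then estimating without bias goes back to Lepski, Nemirovski and Spokoiny (1999). The function $\psi$ is a Poisson product estimator (see Beskos et al., 2006), related to the moment estimator of Lee et al. (2023). The law $P'$ is a minimum distance estimate in the sense of Yatracos (1985).

## 3 Detection of a Hidden Direction

The obstacle to estimating $\Delta$ is that $P$ may oscillate along the unknown direction $\theta$. We first isolate this as a testing problem.

Let $Q$ be the law of $x=(B,W)$, where $B$ is a uniform sign and $W\sim\mathcal N(0,I_q)$ is independent of $B$. Fix $v\in\mathbb R^q$ and let $\omega^2=4e^7L$. For $z\in\mathbb R^q$ and $a\ge0$ define
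$$g_z(x)=B\cos\{W^\top(v+\omega z/\sqrt q)\},\qquad dP_z=(1+ag_z)\,dQ.$$
Under the null, $x_1,\dots,x_N$ are i.i.d. from $Q$. Under the alternative, $z$ is drawn once from $\Pi=\mathcal N(0,I_q)$ and the observations are i.i.d. from $P_z$. Similar distributions appear in the computational lower bounds of Diakonikolas, Kane and Stewart (2017) and Bruna et al. (2021).

**Theorem 3.1.** *There is an absolute constant $c_1>0$ such that the following holds for all large $T$. Let $L^3\le q\le n\le T$, $N\le T$ and $a^2\le c_1q/(nL)$. Suppose that $N\le n$ or $M\le nq/(2000L)$. For any $M$-bit algorithm that reads $x_1,\dots,x_N$ once, the laws of the final state under the null and the alternative are within total variation distance $1/T$.*

Taking $n\asymp q/(a^2L)$ shows that detection needs at least of order $q^2/(a^2L^2)$ bits. Up to logarithms, this is the space occupied by $q/a^2$ raw observations.

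The proof is in Appendix A.1. We run the algorithm under the null and maintain a list of $n$ past observations that accounts for everything the state knows about $z$. When a new observation arrives, the state is too small to pin down all $n+1$ entries. One entry is then nearly unpredictable, and it can be deleted at negligible cost. At the end only $n$ observations remain, and they are too few to detect the signal. Replacing a short memory by a few fixed coordinates is in the spirit of presampling (Unruh, 2007).

## 4 Value Inference

Define
$$R_M=\Bigl(\frac pT\Bigr)^{\frac{1+\tau}2}\min\Bigl\{1,\frac p{\sqrt M}\Bigr\}+\Bigl(\frac pT\Bigr)^{1+\frac\tau4}+\Bigl(\frac{\sqrt p}T\Bigr)^{\frac{1+\tau}2}.$$
The first term is the price of limited storage. The second comes from not knowing $P$, and the third is present even when $P$ is known. Below, $c$ and $C$ are positive constants depending only on $K,\tau,\gamma_0$ and $\varepsilon$.

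**Theorem 4.1.** *For all large $T$, every $M$ and every $M$-bit algorithm,*
$$\sup_{\mathcal M}\ \Pr\bigl\{|\hat V-V|\ge c\,(T^{-1/2}+L^{-3}R_M)\bigr\}\ge\frac13 .$$

The hard models have standard normal errors, $p-1$ standard normal features and one bounded feature. The bound holds even if the rewards of both actions are revealed. Applied to the midpoint of a uniformly valid confidence interval, it also bounds the length of that interval.

**Theorem 4.2.** *If $M\ge CpL$, Algorithm 1 can be run with $M$ bits. Uniformly over $\mathcal M$,*
$$\frac{\sqrt T(\hat V-V)}{\hat\sigma}=Z_T+O_P(\sqrt T\,L^CR_M),\qquad Z_T\overset d\to\mathcal N(0,1),$$
*and $\hat\sigma=O_P(1)$. In particular, the Wald interval is asymptotically valid whenever $L^CR_M=o(T^{-1/2})$.*

The proofs are in Appendices A.2 and A.3. The minimax error is thus $T^{-1/2}+R_M$ up to logarithmic factors. Two examples describe the consequences when $p\asymp T^\gamma$.

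**Example 1 (Quadratic storage).** Let $CpL\le M\le p^2L^{O(1)}$. Throughout this range, the minimax error is $T^{-1/2}+(p/T)^{(1+\tau)/2}$ up to logarithms, and the uncorrected IPW estimator attains it. Root-$T$ inference is possible if $\gamma<\tau/(1+\tau)$ and impossible if $\gamma>\tau/(1+\tau)$. With unrestricted $M$, the threshold is
$$\min\Bigl\{\frac{2+\tau}{4+\tau},\ \frac{2\tau}{1+\tau}\Bigr\},$$
which is strictly larger. Least squares for the parameters needs only $O(p^2)$ numbers, so this loss is specific to the value.

**Example 2 (Standard margin).** For $\tau=1$, the storage for root-$T$ inference is as follows.

| Dimension | Bits of storage |
|---|---|
| $\gamma<1/2$ | $O(p\log T)$ suffice |
| $1/2<\gamma<3/5$ | $p^4/T$ are necessary and sufficient, up to logarithms |
| $\gamma>3/5$ | no amount suffices |

As $\gamma$ crosses $1/2$, the requirement jumps from at most nearly linear in $p$ to more than quadratic.

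## 5 Discussions

We have determined how the accuracy of value inference depends on storage in the linear reward model. Several questions remain open.

1. *Other margins.* Our hard models have a positive density at the decision boundary, so they do not cover $\tau>1$. The upper bound excludes exact ties.
2. *Nonlinear rewards.* Theorem 3.1 does not involve rewards, but the reduction to it uses Gaussian errors. The correction uses unbiased least squares estimates. A logistic model would need substitutes for both.
3. *Computation.* We count the storage carried between steps. We do not bound the time or workspace needed at the end to find $P'$ and evaluate (2.2), so the corrected estimator is not yet a practical method.
4. *Logarithms and repeated passes.* The logarithmic factors in the two bounds do not match, and the lower bound is for one pass only.

## Appendix A Proof of Main Results

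We take $T$ large throughout and use three published inequalities.

**(F1)** (Beckner, 1975.) Let $\hat f(\xi)=\int_{\mathbb R^q}f(w)e^{2\pi iw^\top\xi}dw$, $\lambda\ge2$ and $1/\lambda+1/\lambda'=1$. Then $\|\hat f\|_\lambda\le(\lambda'^{1/\lambda'}/\lambda^{1/\lambda})^{q/2}\|f\|_{\lambda'}$.

**(F2)** (Davidson and Szarek, 2001.) For a $q\times l$ standard Gaussian matrix with $l\le q$, each of the events $s_{\min}<\sqrt q-\sqrt l-t$ and $s_{\max}>\sqrt q+\sqrt l+t$ has probability at most $e^{-t^2/2}$.

**(F3)** (Relative deviations; Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1.) For a class of sets of VC dimension $D\ge1$ and the empirical measure $\hat P$ of $n\le T$ i.i.d. points, $\sup_H|P(H)^{1/2}-\hat P(H)^{1/2}|\le C\sqrt{DL/n}$ with probability at least $1-1/T$.

### A.1 Proof of Theorem 3.1

Let $\delta=T^{-4}$ and $j=\lfloor q/(200L)\rfloor$. Then $T^j\le e^{q/200}$ and $j\ge q/(400L)\ge L^2/400$. Write $\mathbb E_z$ for expectation under $\Pi$. We take $c_1$ small, so in particular $a\le1/8$.

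The first lemma says that an observation whose law is spread out is uninformative for almost every $z$. It plays the role of the extractor condition of Garg, Raz and Tal (2018).

**Lemma 1.** *If a measure $\nu$ has mass at most one and $d\nu/dQ\le e^q$, then $\Pi\{z:|\int g_z\,d\nu|>\delta\}\le e^{-q}$.*

*Proof.* Summing over $B$ gives $\int g_zd\nu=\operatorname{Re}\hat f(\xi)$ with $\xi=\omega z/(2\pi\sqrt q)$. Here $f$ is a complex function with $\|f\|_1\le1$ and $\|f\|_\infty\le e^q(2\pi)^{-q/2}$.

Take $\lambda=q/(4L)$. Since $\lambda'^{\lambda/\lambda'}\le e$ and $\|f\|_{\lambda'}^\lambda\le\|f\|_\infty$, (F1) gives $\int|\hat f|^\lambda\le(e/\lambda)^{q/2}\|f\|_\infty$. The density of $\xi$ is at most $(2\pi q/\omega^2)^{q/2}$. Hence
$$\mathbb E_z|\hat f(\xi)|^\lambda\le e^q\Bigl(\frac{eq}{\lambda\omega^2}\Bigr)^{q/2}=e^{-2q}.$$
Now apply Markov's inequality, noting that $\delta^{-\lambda}=e^q$. ∎

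For a tuple $y$ of observations, let $e_l(y)$ be the $l$th elementary symmetric polynomial of the numbers $g_z(y_i)$. Define two truncated likelihood ratios,
$$\Lambda_z(y)=\sum_{l\le j}a^le_l(y),\qquad\Lambda'_z(y)=\sum_{l<j}(4a)^le_l(y).$$
For tuples of length at most $T$, both of these and $a^je_j(y)$ are bounded in absolute value by $T^j$.

**Lemma 2.** *Under the null there is an event $\mathcal E$, of probability at least $1-T^{-j}e^{-q/100}$, on which every subtuple $y$ of the stream with at most $n+1$ entries satisfies*
$$|\mathbb E_z\Lambda_z(y)-1|\le\delta,\qquad\mathbb E_z|a^je_j(y)|\le\delta,\qquad\mathbb E_z|\Lambda'_z(y)|\le2 .$$

*Proof.* Let $\mathcal E$ be the event that $\|\sum_tc_tW_t\|^2\ge q\|c\|^2/4$ for every $c$ with at most $2j$ nonzero entries. By (F2) and a union bound, it fails with probability at most $T^{2j}e^{-q/32}\le T^{-j}e^{-q/100}$.

Write $g_z(x_t)=\cos\varphi_t$, where $\varphi_t$ is $\omega W_t^\top z/\sqrt q$ plus a phase free of $z$. Let $\varphi'_t$ be i.i.d. $\mathcal N(0,\omega^2/4)$. On $\mathcal E$, for $c$ as above,
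$$\bigl|\mathbb E_ze^{i\sum c_t\varphi_t}\bigr|\le e^{-\omega^2\|c\|^2/8}=\mathbb Ee^{i\sum c_t\varphi'_t}.$$
A product of cosines expands into such exponentials with nonnegative coefficients. Put $g'_t=\cos\varphi'_t$. Every polynomial $F$ of degree at most $2j$ with nonnegative coefficients therefore satisfies
$$|\mathbb E_zF(g_z(x_1),\dots,g_z(x_N))|\le\mathbb EF(g'_1,\dots,g'_N).\tag{A.1}$$
The $g'_t$ are independent and lie in $[-1,1]$. All their moments are nonnegative, and their mean is $\mu=e^{-\omega^2/8}\le T^{-10}$.

Let $y$ have $n'\le n+1$ entries, so that $n'a^2\le c_0j$ with $c_0=800c_1$. By (A.1), both $\mathbb E_z\Lambda_z$ and $\mathbb E_z\Lambda'_z$ are within $(1+\mu)^{n'}-1\le\delta$ of one. Also, for $\zeta\in[0,1]$ and $I\subseteq\{0,\dots,j\}$,
$$\mathbb E_z\Bigl(\sum_{l\in I}\zeta^le_l\Bigr)^2\le(1+2\zeta\mu+\zeta^2)^{n'}\le2e^{n'\zeta^2}.\tag{A.2}$$
Taking $I=\{j\}$ and $\zeta=2a$ gives $\mathbb E_z|a^je_j|\le2^{1-j}e^{2c_0j}\le\delta$.

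It remains to bound the negative part of $\Lambda'_z$. For complex $\zeta$,
$$\Bigl|\prod_i(1+\zeta g_z(y_i))\Bigr|\le\exp(|\zeta||e_1|+n'|\zeta|^2/2).$$
Cauchy's estimate on the circle $|\zeta|=8a$ gives $(4a)^l|e_l|\le2^{-l}\exp(8a|e_1|+32c_0j)$. The full product $\prod_i(1+4ag_z(y_i))$ is nonnegative. Thus, when $a|e_1|\le j/16$,
$$\Lambda'_z\ge-2^{1-j}e^{j/2+32c_0j}\ge-2e^{-j/10}.$$
By (A.1) and Hoeffding's inequality, $\mathbb E_ze_1^{2j}\le(Cn'j)^j$. Hence $\Pi(a|e_1|>j/16)\le(Cc_0)^j\le e^{-j}$. By (A.2) and Cauchy–Schwarz, this event contributes at most $(2e^{16c_0j-j})^{1/2}$ to $\mathbb E_z(\Lambda'_z)_-$. Therefore $\mathbb E_z|\Lambda'_z|=\mathbb E_z\Lambda'_z+2\mathbb E_z(\Lambda'_z)_-\le2$. ∎

The next lemma finds an entry that can be deleted. Given an index $i$, let $J$ be a random set that contains each other index independently with probability $1/4$.

**Lemma 3.** *Let $y_1,\dots,y_{n'}$ be i.i.d. from $Q$, with $n'\le T$. For each $i$ and each $J\not\ni i$, let $E_{i,J}$ be an event depending only on $(y_i,y_J)$, with $\Pr(E_{i,J}\mid y_J)\le e^{-q}$. Put $\epsilon_i(y)=\Pr_J(y\in E_{i,J})$. Then*
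$$\Pr\{\min_i\epsilon_i(y)>\delta\}\le\exp\{-n'q/(600L)\}.$$

*Proof.* We first prove a one-sided reverse hypercontractive inequality, in the spirit of Borell (1982) and Mossel, Oleszkiewicz and Sen (2013). Let $\eta=T^{-2}$ and $m=2\log(2/\eta)$. For $f_0,f_1\ge0$,
$$\Bigl\{(f_0+\eta f_1)\,\frac{f_0+f_1}2\Bigr\}^{1/2}\ge\Bigl(\frac{3f_0^{1/m}+f_1^{1/m}}4\Bigr)^m.\tag{A.3}$$
To see this, let $s=(f_1/f_0)^{1/m}$. If $s\le2$, use
$$\Bigl(\frac{3+s}4\Bigr)^2\le\Bigl(\frac{1+s^2}2\Bigr)^{1/2}\le\Bigl(\frac{1+s^m}2\Bigr)^{1/m}.$$
The first inequality follows by squaring and expanding in $s-1$. If $s>2$ or $f_0=0$, the right side of (A.3) is at most $(5/8)^mf_1\le(\eta/2)^{1/2}f_1$, which suffices.

Now let $f\ge0$ be a function on the subsets of a finite set. Let $G$ be a uniformly random subset, and let $H$ be a uniformly random subset of $G^c$. Put $Z(G)=\sum_{D\subseteq G}\eta^{|D|}\,\mathbb E_Hf(H\cup D)$. Then
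$$\exp\{\mathbb E_G\log Z(G)\}\ge\{\mathbb E_Jf(J)^{1/m}\}^m.\tag{A.4}$$
For one coordinate this is (A.3). For the induction step, fix whether the first coordinate is in $G$ and apply (A.4) to the other coordinates. Combine the two cases by Cauchy–Schwarz, in the form $(\mathbb EF_1^{1/m}\,\mathbb EF_2^{1/m})^{1/2}\ge\mathbb E(F_1F_2)^{1/(2m)}$. Then apply (A.3) to the first coordinate.

For $i\in G$ and $D\subseteq G\setminus\{i\}$, write $\pi_{i,G,D}(y)=\Pr_H(y\in E_{i,H\cup D})$. Fix $y$ with $\min_i\epsilon_i(y)>\delta$. Condition on $i\in G$, and apply (A.4) to $f(J)=I\{y\in E_{i,J}\}$ on the other indices. This gives $\mathbb E\log Z\ge-4mL$. Since $Z\le(1+\eta)^{n'}\le e$, Markov's inequality shows that $Z\ge e^{-35L^2}$ with probability at least $1/2$.

Sets $D$ with more than $b=\lceil36L\rceil$ elements contribute at most $T^{-b}$ to $Z$. So, whenever $Z\ge e^{-35L^2}$, some $D_i$ satisfies
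$$|D_i|\le b,\qquad\pi_{i,G,D_i}(y)\ge e^{-36L^2}.\tag{A.5}$$
By averaging, some $G$ contains at least $n'/4$ indices $i$ with such a $D_i$. Join two of these indices $i,i'$ if $i'\in D_i$ or $i\in D_{i'}$. The graph has average degree at most $2b$. By Turán's theorem, it has an independent set $I$ of size $h=\lceil n'/(300L)\rceil$. Thus (A.5) holds with $D_i\subseteq G\setminus I$ for every $i\in I$.

Finally, fix a configuration $(G,I,(D_i)_{i\in I})$ of this form and let $y$ be random. Given $y_{I^c}$, the variables $\pi_{i,G,D_i}(y)$ for $i\in I$ are independent, with means at most $e^{-q}$. So (A.5) holds for all $i\in I$ with probability at most $e^{-(q-36L^2)h}$. There are at most $3^{n'}T^{bh}\le e^{(330L+37L^2)h}$ configurations. Since $q\ge L^3$, the union bound is at most $e^{-qh/2}$. ∎

*Proof of Theorem 3.1.* Run the algorithm under the null, and write $\mathbb E_0$ for expectation. We define a list $\xi_t$ of at most $n$ past observations, kept in time order, starting from the empty list.

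At step $t$, let $y=(\xi_{t-1},x_t)$. If $t\le n$, set $\xi_t=y$. Otherwise $y$ has $n+1$ entries, and its law is absolutely continuous with respect to $Q^{n+1}$. For a state $s$, let $E^s_{i,J}$ be the set where the conditional density of $y_i$ given $y_J$ and $S_t=s$, relative to $Q$, exceeds $e^q$. These sets satisfy the hypothesis of Lemma 3 by Markov's inequality. Let $\epsilon^s_i$ be the corresponding functions. Choose the first index $i^*$ that minimizes $\epsilon_i^{S_t}(y)$, and set $\xi_t=y_{-i^*}$.

Deletions occur only if $N>n$, and then $M\le nq/(2000L)$. Apply Lemma 3 to each state and each set of $n+1$ times. A union bound gives
$$\Pr\nolimits_0\{\epsilon^{S_t}_{i^*}(y)>\delta\}\le2^MT^{n+1}e^{-(n+1)q/(600L)}\le e^{-q}.\tag{A.6}$$

Define
$$F_t(s,z)=\mathbb E_0[I\{S_t=s\}\Lambda_z(\xi_t)],\qquad\mathrm{err}_t=\sum_s\mathbb E_z|P_z(S_t=s)-F_t(s,z)|.$$
Then $\mathrm{err}_0=0$. We bound each increment in three steps.

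*Transition.* Apply the algorithm's transition matrix under $P_z$ to $F_{t-1}(\cdot,z)$. Since $x_t$ is independent of $(S_{t-1},\xi_{t-1})$, the result is
$$\mathbb E_0[I\{S_t=s\}\Lambda_z(\xi_{t-1})\{1+ag_z(x_t)\}].$$
A transition matrix contracts the $\ell_1$ norm, so this approximates $P_z(S_t=s)$ with total error at most $\mathrm{err}_{t-1}$.

*Truncation.* We have
$$\Lambda_z(\xi_{t-1})\{1+ag_z(x_t)\}-\Lambda_z(y)=ag_z(x_t)\,a^je_j(\xi_{t-1}).$$
By Lemma 2, replacing the product by $\Lambda_z(y)$ adds at most $\delta+e^{-q/100}$ to the error.

*Deletion.* A fixed set of $l$ indices lies in $J$ with probability $4^{-l}$, so
$$\Lambda_z(y)-\Lambda_z(y_{-i})=ag_z(y_i)\,\mathbb E_J\Lambda'_z(y_J).$$
Replacing $y$ by $\xi_t$ therefore adds at most
$$\sum_{s,i}\mathbb E_J\mathbb E_z\bigl|\mathbb E_0[I\{S_t=s,\,i^*=i\}\,g_z(y_i)\Lambda'_z(y_J)]\bigr|.$$
Split the inner expectation according to whether $y\in E^s_{i,J}$.

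For the part inside $E^s_{i,J}$, move the absolute value inside the expectation. Lemma 2 and (A.6) bound the total by $2\delta+e^{-q/100}+T^je^{-q}$.

For the other part, condition on $S_t=s$ and $y_J$, and consider
$$\nu(\cdot)=\Pr\nolimits_0\{y_i\in\cdot,\ i^*=i,\ y\notin E^s_{i,J}\mid S_t=s,\ y_J\}.$$
This measure does not depend on $z$. It has mass at most one and density at most $e^q$. By Lemma 1,
$$\mathbb E_z\Bigl|\Lambda'_z(y_J)\int g_z\,d\nu\Bigr|\le\delta\,\mathbb E_z|\Lambda'_z(y_J)|+T^je^{-q}.$$
Lemma 2 gives $\mathbb E_0\mathbb E_z|\Lambda'_z(y_J)|\le3$. Summing over $s$ and $i$ bounds this part by $(n+1)(3\delta+T^je^{-q})$.

Each increment is thus $O(T^{-3})$, and $\mathrm{err}_N=O(T^{-2})$. Finally, Lemma 2 gives
$$\sum_s|\mathbb E_zF_N(s,z)-\Pr\nolimits_0(S_N=s)|\le\mathbb E_0|\mathbb E_z\Lambda_z(\xi_N)-1|\le\delta+2e^{-q/100}.$$
The triangle inequality completes the proof. ∎

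### A.2 Proof of Theorem 4.1

Let $q=p-1$ and $X=(U,W)$, with $|U|\le1$ and $W\sim\mathcal N(0,I_q)$. Take standard normal errors, $\beta_0=0$ and $\beta_1=\theta=(1,\vartheta)$. It suffices to prove the bound for each term of the rate separately.

We use Le Cam's argument in the following form. Suppose that two priors give laws of $S_T$ within total variation distance $0.1$. Suppose also that, outside prior probability $0.05$ each, their models lie in $\mathcal M$ and their values lie in two half-lines at distance $2g$. Then $|\hat V-V|\ge g$ has probability at least $1/3$ in some model of $\mathcal M$.

*The term $T^{-1/2}$.* Let $U$ be an independent uniform sign and $\vartheta=0$. Change the first coefficient from $1$ to $1+cT^{-1/2}$. The value changes by $cT^{-1/2}/2$, while the Kullback–Leibler divergence is at most $c^2/2$.

*Simulating the rewards.* For the other terms, we first separate the information in the rewards from that in the features. Split time into $\lceil T/q\rceil$ blocks of length at most $q$. For block $l$, draw $G_l\sim\mathcal N(\vartheta,I/(16q))$ and a standard normal vector $\zeta_l$. Given $\vartheta$, these are independent of each other and of the features.

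Let $\bar{\mathbf W}$ be the matrix whose rows are the block's vectors $W_t$, rounded to multiples of $T^{-4}$. If $\|\bar{\mathbf W}\|\le3.5\sqrt q$, then, given $\vartheta$ and the features,
$$\bar{\mathbf W}G_l+\operatorname{chol}\Bigl(I-\frac{\bar{\mathbf W}\bar{\mathbf W}^\top}{16q}\Bigr)\zeta_l\sim\mathcal N(\bar{\mathbf W}\vartheta,I).\tag{A.7}$$
Here chol is the lower triangular Cholesky factor. Each entry of (A.7) depends only on $(G_l,\zeta_l)$ and the rows seen so far.

Use $U_t$ plus the corresponding entry as the reward of action 1, and fresh noise as the reward of action 0. Stop if the rows seen so far violate the norm bound. By (F2), for $\|\vartheta\|\le1$ the simulated stream is within total variation distance $Te^{-q/2}+T^{-3}$ of the real one. Once all $(G_l,\zeta_l)$ are fixed, the simulator stores only the rounded rows of the current block. Together with the algorithm, it uses $M'=M+Cq^2L$ bits.

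*The first two terms of $R_M$.* Draw $\vartheta\sim\mathcal N(0,I_q/T)$. Given the $G_l$, we can write $\vartheta=\vartheta_*+\sigma z$, where $\vartheta_*$ is the posterior mean, $z\sim\Pi$ and $\sigma^{-2}=T+16q\lceil T/q\rceil$. Set
$$w=\frac{\sigma\sqrt q}\omega\asymp\frac r{\sqrt L},\qquad m=r^\tau,$$
$$n=\Bigl\lceil\min\Bigl\{2mT,\ \frac{2000M'L}q\Bigr\}\Bigr\rceil,\qquad a^2=\frac{c_1q}{nL}.$$
Then $L^3\le q\le n\le T$.

Under the alternative prior, each feature is generated as follows.

- With probability $1-m$ it is *far*: $U$ is a uniform sign independent of $W$.
- With probability $m$ it is *near*: $(B,W)$ has density $1+aB\cos(W^\top\vartheta/w)$ relative to $Q$, and $U=\pi w(1-B)/2$.

The null prior is the same with $a=0$. In both cases, $W$ is exactly standard normal.

With probability tending to one, $r/2\le\|\vartheta\|\le2r$. We check that the model then lies in $\mathcal M$. The feature is sub-Gaussian, and the far component gives $\mathbb EXX^\top\succeq I/2$. The near component contributes at most $Cm\min(1,t/r)\le Ct^\tau$ to $P(|X^\top\theta|\le t)$. In the far component, $X^\top\theta$ has a bounded density on $[-1/2,1/2]$. So both assumptions hold for large $K$.

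Condition on all $(G_l,\zeta_l)$ and on which steps are near. These variables have the same law under both priors. With probability tending to one, the number $N$ of near steps is at most $2mT$. Far features can be generated by fresh randomness. What remains is an $M'$-bit algorithm for the problem of Section 3, with $v=\vartheta_*/w$. By the choice of $n$, Theorem 3.1 applies. The two laws of $S_T$ are therefore within total variation distance $o(1)$.

Next we compare the values. On the near component, $B\cos(W^\top\vartheta/w)=\cos(X^\top\theta/w)$. Let $f$ be the null density of $X^\top\theta$ on that component. It is the equal mixture of $\mathcal N(0,\|\vartheta\|^2)$ and $\mathcal N(\pi w,\|\vartheta\|^2)$. Three integrations by parts give
$$V_a(\vartheta)-V_0(\vartheta)=ma\int_0^\infty tf(t)\cos(t/w)\,dt=ma\Bigl[-w^2f(0)+w^3\int_0^\infty\{tf(t)\}'''\sin(t/w)\,dt\Bigr].$$
Here $f(0)\asymp1/r$, the last integral is $O(r^{-2})$, and $w/r\to0$. Hence
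$$V_0(\vartheta)-V_a(\vartheta)\ge g:=c\,a\,r^{1+\tau}/L.$$
The definition of $n$ gives $a\ge c\max\{r^{1-\tau/2}L^{-1/2},\ q/(L\sqrt{M'})\}$. Consequently
$$g\ge cL^{-3}\bigl[r^{2+\tau/2}+r^{1+\tau}\min\{1,p/\sqrt M\}\bigr].$$

The function $V_0$ is 1-Lipschitz in $\vartheta$, so its prior variance is at most $1/T$ by the Gaussian Poincaré inequality. If $g\ge40T^{-1/2}$, then $V_0$ is within $g/4$ of its mean with probability at least $0.99$. Le Cam's argument then gives the lower bound $g/4$. If $g<40T^{-1/2}$, the $T^{-1/2}$ bound already suffices.

*The third term of $R_M$.* Let $s^2=c\sqrt q/T$ with $c$ small. Let $U$ be symmetric and independent of $W$, with $|U|=s$ with probability $s^\tau$ and $|U|=1$ otherwise. Compare $\vartheta=0$ with $\vartheta\sim\mathcal N(0,s^2I_q/q)$.

As above, the models lie in $\mathcal M$ when $\vartheta=0$ or $s/2\le\|\vartheta\|\le2s$. We have $V=\mathbb E|U+W^\top\vartheta|/2$. In the second case, the component $|U|=s$ increases $V$ by at least $c's^{1+\tau}$. The other component does not decrease it, by Jensen's inequality.

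The simulated stream depends on $\vartheta$ only through the $G_l$. Their average is sufficient and has precision at most $32T$. The Kullback–Leibler divergence between its two laws is at most $(q/4)(32Ts^2/q)^2=256c^2$. Le Cam's argument gives a lower bound of order $s^{1+\tau}$. ∎

### A.3 Proof of Theorem 4.2

Write $x\lesssim y$ for $x\le L^Cy$. A quantity is *negligible* if it is $O(T^{-2})$.

*The pilot.* Let $\Phi=((1-A)X^\top,AX^\top)^\top$. Under a fair coin, $\mathbb E\Phi\Phi^\top\succeq I/(2K)$ and $\mathbb E\|\Phi\|^2\Phi\Phi^\top\preceq CpI$. The mean squared error $D_t$ of SGD therefore satisfies
$$D_t\le(1-\alpha/K+C\alpha^2p)D_{t-1}+C\alpha^2p.$$
Unbiased rounding to $CL$ bits per number is absorbed in the last term, and overflow has vanishing probability. Since $\alpha p\to0$, we obtain $D_{T_0}\le Cr^2L^2$.

With probability tending to one, $h=\theta-\tilde\theta$ satisfies $\|h\|\le rL^2$. Condition on such a pilot. Under any $2K$-sub-Gaussian law, the event $|X^\top h|>t_0$ has negligible probability and contributes negligibly to $\mathbb E|X^\top h|$.

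Let $\mathcal D$ be the set where $\tilde d(x)\ne I\{x^\top\theta>0\}$. On $\mathcal D$, both $|x^\top\theta|$ and $|x^\top\tilde\theta|$ are at most $|x^\top h|$. Assumption 2 gives
$$P(\mathcal D)+P(\mathcal S)\le Ct_0^\tau,\qquad\Delta=\mathbb E|X^\top\theta|I_{\mathcal D}\le Ct_0^{1+\tau}.\tag{A.8}$$

*The IPW term.* Given the pilot, the $T-o(T)$ summands in step 3 are i.i.d. with mean $V-\Delta$. Their fourth moments are bounded and their variance is at least $1/K$. So $\hat\sigma$ is bounded away from zero and infinity in probability. Lyapunov's theorem shows, uniformly over $\mathcal M$, that
$$Z_T=\sqrt T(\hat V_{\rm IPW}-V+\Delta)/\hat\sigma\overset d\to\mathcal N(0,1).$$

It remains to prove that $\hat\Delta-\Delta=O_P(L^CR_M)$. If $M<p^2L^2$, this follows from (A.8), and the algorithm stores $O(p)$ numbers. From now on assume $M\ge p^2L^2$.

*Storage and rounding.* Step 2 uses $O(p^2L)$ bits. By (A.8), step 4 uses $O(M/L)$ bits in expectation. So overflow has vanishing probability.

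Since $b\ge pL^2/5$, concentration of sub-Gaussian covariance matrices shows that each block is retained with probability at least $3/4$. With probability tending to one, at least $2k$ blocks are retained and $N\le2k$. We may therefore treat $h_1,h_2,\dots$ as an infinite i.i.d. sequence, independent of $N$.

Retention depends only on features and actions. Exact least squares on a retained block is thus unbiased, with covariance at most $CI/b$. Computing with $CL$ bits per number changes it by at most $T^{-4}$ in root mean square. So $\tilde\theta+\mathbb Eh_i$ is within $T^{-4}$ of $\theta$.

In steps 3 and 4, round features to multiples of $T^{-4}$ before storing them or applying $\tilde d$. Replace a feature by zero if a coordinate exceeds $T$ in absolute value. The rounded feature is $2K$-sub-Gaussian. Replacing $X$ by its rounded version and $\theta$ by $\tilde\theta+\mathbb Eh_i$ changes $\Delta$ negligibly. It preserves Assumption 2 up to a constant for $t\ge\rho$, the only range used below. We make these replacements, so that $\mathbb Eh_i=h$.

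The matrix $\Gamma=\mathbb Eh_ih_i^\top/k$ equals $\{\operatorname{Cov}(h_i)+hh^\top\}/k$. Therefore
$$\|\Gamma\|\le CL^7(T^{-1}+r^4),\qquad\|\Gamma\|_F\le CL^7(\sqrt p/T+r^4)\le\rho^2/L^2.\tag{A.9}$$

*Error from the feature law.* The class $\mathcal H$ has VC dimension $O(p)$. By (F3), with probability tending to one, $P$ itself satisfies (2.1). Then $P'$ exists and
$$|P'(H)-P(H)|\le4uP(H)^{1/2}+4u^2\quad\text{for all }H\in\mathcal H.\tag{A.10}$$
Also
$$u^2\lesssim r^2+r^\tau p^2/M\lesssim r^\tau .$$
Condition on $P'$, which is independent of step 2 given the pilot, and write $\mathbb E'$ for its expectation. The regret under $P'$ is
$$\Delta'=\int_0^\infty P'(X\in\mathcal D,\ |X^\top\theta|>t)\,dt.$$
Up to negligible terms, we may restrict to $t\le t_0$ and $X\in\mathcal S$, and likewise for $\Delta$. The event is then a disjoint union of two members of $\mathcal H$. By (A.8) and (A.10), $P'(\mathcal D)\lesssim r^\tau$ and
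$$|\Delta'-\Delta|\lesssim r^{1+\tau/2}u\lesssim r^{2+\tau/2}+r^{1+\tau}p/\sqrt M\le R_M.\tag{A.11}$$

*Smoothing.* Let $\kappa=\lceil5/\gamma_0\rceil$ and $\chi(t)=(1+|t|/\rho)^{-\kappa}$. Fourier inversion and integration by parts give $|\mathsf K^{(l)}(t)|\le C2^l(1+|t|)^{-\kappa-2}$ for all $l\ge0$. Since $\mathsf K$ is even and $\phi''=\rho^{-1}\mathsf K(\cdot/\rho)$, the function $\phi$ is entire and
$$|\phi(t)-t_+|\le C\rho\chi(t),\qquad|\phi'(t)-I\{t>0\}|\le C\chi(t),$$
$$|\phi^{(l)}(t)|\le C\rho(2/\rho)^l\chi(t)\quad(l\ge2).\tag{A.12}$$
By (A.10), $P'(|X^\top\theta|\le t)\le C(t^\tau+u^2)$ for $\rho\le t\le t_0$. Moreover $\rho/t_0\le T^{-\gamma_0/5}$, so $\chi(t_0)\le1/T$. Summing over dyadic ranges of $t$ gives
$$\mathbb E'\chi(X^\top\theta)\le\bar\chi:=C(\rho^\tau+u^2).$$

*Mean and variance.* Because $N$ is Poisson,
$$\mathbb E\prod_{i\le N}\Bigl(1+\frac{\lambda x^\top h_i}k\Bigr)\Bigl(1+\frac{\lambda'x'^\top h_i}k\Bigr)=\exp(\lambda x^\top h+\lambda'x'^\top h+\lambda\lambda'x^\top\Gamma x').$$
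Compare coefficients and sum the Taylor series of $\phi$. The sums converge absolutely by (A.12). We obtain $\mathbb E\psi(x)=\phi(x^\top\theta)$ and
$$\operatorname{Cov}\{\psi(x),\psi(x')\}=\sum_{l\ge1}\frac{(x^\top\Gamma x')^l}{l!}\,\phi^{(l)}(x^\top\theta)\,\phi^{(l)}(x'^\top\theta).$$
The integrand in (2.2) is the same construction applied to $t\mapsto\phi(t)-\tilde d(x)t$. Hence $|\mathbb E\hat\Delta-\Delta'|\le C\rho\bar\chi$. With $X,X'$ independent from $P'$,
$$\operatorname{Var}\hat\Delta=v^\top\Gamma v+\sum_{l\ge2}\frac1{l!}\,\mathbb E'\bigl[(X^\top\Gamma X')^l\phi^{(l)}(X^\top\theta)\phi^{(l)}(X'^\top\theta)\bigr],$$
where $v=\mathbb E'[\{\phi'(X^\top\theta)-\tilde d(X)\}X]$.

The factor in braces is at most $I_{\mathcal D}+C\chi$ in absolute value. Hölder's inequality with exponent $L$, applied in each direction, gives $\|v\|\lesssim r^\tau$.

For the remaining terms, condition on $X'$ and then diagonalize $\Gamma$. Sub-Gaussianity gives $(\mathbb E'|X^\top\Gamma X'|^s)^{1/s}\le Cs\|\Gamma\|_F$ for $s\ge2$. Hölder's inequality with exponent $L$, together with $\bar\chi\ge1/T$, bounds the $l$th term by
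$$C\rho^2\bar\chi^2\,\frac{(ClL\|\Gamma\|_F/\rho^2)^l}{l!}\le C\rho^2\bar\chi^2(C/L)^l.$$
The last step uses (A.9). Summing over $l$,
$$\{\mathbb E(\hat\Delta-\Delta')^2\}^{1/2}\lesssim\rho^{1+\tau}+\rho u^2+r^\tau(T^{-1/2}+r^2).$$

Each term on the right is $\lesssim R_M$:

- $\rho^{1+\tau}\lesssim(\sqrt p/T)^{(1+\tau)/2}+r^{2+2\tau}$;
- $\rho u^2\lesssim r^{1+\tau/2}u$, which was bounded in (A.11);
- $r^\tau T^{-1/2}\le(\sqrt p/T)^{(1+\tau)/2}$ because $\tau\le1$, and $r^{2+\tau}\le r^{2+\tau/2}$.

Together with (A.11) and Chebyshev's inequality, this proves the theorem. ∎
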